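# The Number of Subtractive Competitions Needed to Reproduce the ART 1 Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The ART 1ₘ algorithm replaces the division in the ART 1 choice function by a subtraction, and may therefore select a different category. This paper determines how many competitions of the cheaper kind are needed to recover the ART 1 choice exactly. A controller knows the stored templates and the number of ones in the M-pixel input, but otherwise sees the input only through the winners and their overlaps with it. Before each competition it may retune the gains, bias or disable nodes, and load any piecewise linear choice function with k ≤ M pieces. For fast learning, fixed rational L > 1 and fixed vigilance 0 < ρ < 1, the worst-case number of competitions is Θ(log M/(log log M + log k)) for deterministic controllers and Θ(log M/(√(log M) + log k)) for randomized ones. In particular, disabling nodes at random lets plain ART 1ₘ competitions find the ART 1 winner, without error, in O(√(log M)) expected rounds, and this order is optimal.*

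**Keywords**—Adaptive resonance theory (ART), Choice functions, Winner-take-all, Randomized algorithms, Lower bounds.

## 1. INTRODUCTION

Carpenter and Grossberg (1987) introduced ART 1, a network that sorts binary patterns into categories without supervision. Its categories compete for each pattern through scores that are quotients. Serrano-Gotarredona and Linares-Barranco (1996) identified these quotients as a bottleneck for a chip and considered two substitutes. One was a piecewise linear approximation, which they set aside. The other was a single subtraction, which defines ART 1ₘ. They proved that ART 1ₘ retains direct access, stable learning and other properties, and they measured by simulation how far its categories drift from those of ART 1. Related subtractive functions were proposed by Carpenter and Gjaja (1994).

This paper asks what it costs to remove the drift by running several competitions for each pattern. In the controller model of Section 2, with $L$ and $\rho$ fixed, the answer has three parts:

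- *Deterministic cost:* About $\log M/\log\log M$ subtractive competitions are necessary and sufficient, up to constant factors.
- *Effect of randomness:* If groups of nodes are disabled at random, the cost falls to order $\sqrt{\log M}$, and no further.
- *Effect of piecewise linear circuits:* Polylogarithmically many pieces change the deterministic cost by only a constant factor. Even $e^{\sqrt{\log M}}$ pieces change the randomized cost by only a constant factor. A bounded number of competitions requires $M^{\Omega(1)}$ pieces.

The closest earlier work is in fractional programming. Dinkelbach (1967) maximized a quotient through a sequence of differences. Radzik (1992) and Matsui et al. (1992) bounded the number of iterations on discrete problems, and Dadush et al. (2023) accelerated the method. A recent preprint (arXiv:2612.46638) gives minimax rates for fractional programs accessed through the parametric subproblem. Our deterministic upper bound is an adaptation of Radzik's analysis. The contributions here are the randomized upper bound and the two lower bounds, which allow the controller to change the set of competitors and to use nonlinear scores. The randomized method borrows the random ordering of subproblems from Chan (1999). Its additional ingredient is an interleaving that makes all subproblems share one precision budget.

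Section 2 defines the model and states the result. Section 3 constructs the controllers, and Section 4 proves that they are optimal up to constant factors. Section 5 treats small category layers and approximate choices.

## 2. FROM ONE COMPETITION TO A SEQUENCE OF THEM

We use the fast learning (Type-3) description. The input $\mathbf I\neq\emptyset$ and the templates $\mathbf z_j$ are subsets of $M$ pixels. An uncommitted node has all $M$ pixels in its template. Write

$$a_j=|\mathbf I\cap \mathbf z_j|,\qquad s_j=|\mathbf z_j|,\qquad \sigma_j=L-1+s_j,\qquad r_j=a_j/\sigma_j<1. \tag{1}$$

Node $j$ is *admissible* if $a_j\ge\rho|\mathbf I|$. We assume that some node is admissible, as any uncommitted node is. The ART 1 score is $Lr_j$, so ART 1 selects an admissible node with the largest ratio. Call this ratio $r^*$, and call such a node *correct*. ART 1ₘ instead selects the admissible node that maximizes

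$$T_j=L_Aa_j-L_Bs_j,\qquad L_A>L_B>0, \tag{2}$$

where a constant common to all nodes has been omitted.

The model has three ingredients.

(a) *Choice function with $k$ pieces:* a real function $F(a,s)$ for which the plane can be partitioned into at most $k$ convex sets, with $F$ affine on each. Continuity is not required.

(b) *Competition:* such a function $F$, real offsets $\theta_j$, and a set of enabled nodes are specified. The winner is the enabled admissible node with the largest $F(a_j,s_j)+\theta_j$, and ties go to the lowest index. The reply is the winner's index and overlap $a_j$, or a report that there is no winner. No learning takes place. One complete ART 1ₘ search, including its resets, counts as one competition with $k=1$.

(c) *Controller:* an algorithm that knows all templates and $|\mathbf I|$, specifies competitions adaptively, and finally names a node. Its own computation is unrestricted.

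Let $n_{\rm det}(M,k)$ be the least number of competitions with which a deterministic controller names a correct node for every memory and every input. Define $n_{\rm rnd}(M,k)$ in the same way for randomized controllers that are correct with probability at least $2/3$. Logarithms are natural, and implied constants depend only on $L$ and $\rho$.

> **Theorem 1.** Fix a rational $L>1$ and $0<\rho<1$. For all sufficiently large $M$ and all $1\le k\le M$,
> $$n_{\rm det}=\Theta\!\left(\frac{\log M}{\log\log M+\log k}\right),\qquad n_{\rm rnd}=\Theta\!\left(\frac{\log M}{\sqrt{\log M}+\log k}\right). \tag{3}$$

## 3. ON REPRODUCING THE ORIGINAL CHOICE

Let $q$ be the denominator of $L$. Since $a_i\sigma_j-a_j\sigma_i$ is a multiple of $1/q$, two unequal ratios differ by at least

$$\gamma=\frac1{q(M+L)^2}. \tag{4}$$

### A. The First Competition

Both controllers begin by running eqn (2) on all nodes, with $L_A=2$ and $L_B=1$. Let $r_0$ be the winner's ratio, and put $\kappa=2/\rho^2$.

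> **Lemma 1.** Every correct node satisfies
> $$\frac{|\mathbf I|}{\kappa r_0}\le\sigma_j\le\frac{|\mathbf I|}{r_0}. \tag{5}$$

*Proof.* We first show that $r_0\ge\rho r^*/2$. This is clear if $r_0\ge1/2$. Otherwise, let $a_0$ and $a_*$ be the overlaps of the winner and of a correct node. Comparing their scores gives

$$0<a_0(1/r_0-2)\le a_*(1/r^*-2).$$

Since $a_*/a_0\le1/\rho$, it follows that $1/r_0\le1/(\rho r^*)$. In both cases $r_0\le r^*\le2r_0/\rho$. Now use $\sigma_j=a_j/r^*$ and $\rho|\mathbf I|\le a_j\le|\mathbf I|$. □

Nodes that satisfy eqn (5) are called *candidates*. The controller can identify them because it knows every $\sigma_j$.

### B. Improvement Steps

The controller keeps the best winner $J$ seen so far, and we write $\lambda=r_J$. A *step on a set* $\mathcal S$ enables only $\mathcal S$ and runs eqn (2) with the integers $L_A=q\sigma_J$ and $L_B=qa_J$. Then

$$T_j=L_A\,\sigma_j(r_j-\lambda)+L_B(L-1). \tag{6}$$

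The step *succeeds* if it has a winner with ratio above $\lambda$. That winner then replaces $J$.

The *value* $v(\mathcal S)$ is the largest ratio of an admissible node in $\mathcal S$, or zero if there is none. The *gap* is $g(\mathcal S)=\max\{0,v(\mathcal S)-\lambda\}$. The set of all candidates has gap $G=r^*-\lambda<1$. Gaps never increase.

> **Lemma 2.** A step on $\mathcal S$ succeeds if and only if $g(\mathcal S)>0$. If the numbers $\sigma_j$, $j\in\mathcal S$, are within a factor $\omega$ of one another, the step raises $\lambda$ by at least $g(\mathcal S)/\omega$.

*Proof.* The step cannot succeed when the gap is zero. Otherwise let $j$ attain $v(\mathcal S)$, and let $i$ be the winner. By eqn (6), $\sigma_i(r_i-\lambda)\ge\sigma_jg(\mathcal S)>0$. □

To form $W$ *bins*, cut the range (5) into $W$ intervals whose endpoints are in geometric progression, and group the candidates accordingly. The numbers $\sigma_j$ in one bin are within a factor $\kappa^{1/W}$.

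### C. A Deterministic Controller

Form $k$ bins. On the strip of the $(a,s)$ plane that corresponds to the bin with lower endpoint $\tau$, use

$$F(a,s)=\frac{a-\lambda(L-1+s)}{\tau}.$$

Extending the outer strips to infinity gives a function with $k$ pieces. Enable the candidates and repeat this competition, updating $J$ and $\lambda$ as above. For $k=1$ it is equivalent to an ordinary step. Rescaling differences in this manner is a familiar device (Crouzeix et al., 1986).

> **Theorem 2.** After $n\ge1$ such competitions,
> $$G\le\kappa r^*\left(\frac{\log\kappa}{kn}\right)^n. \tag{7}$$

*Proof.* Each candidate has score $w(r-\lambda)$, where $r$ is its ratio and $w=\sigma/\tau\in[1,\kappa^{1/k}]$ is a fixed weight.

Suppose that $G>0$ at the end, so that every competition has raised $\lambda$. Let $w_t$ and $\lambda_t$ be the weight and ratio of the $t$th winner. Put $\lambda_0=r_0$, and let $w_{n+1}$ and $\lambda_{n+1}=r^*$ belong to a correct node. Set $e_t=w_t(\lambda_t-\lambda_{t-1})>0$. For $t\le n$, the $t$th winner has the largest score, so

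$$e_t\ge w_{t+1}(\lambda_{t+1}-\lambda_{t-1})=e_{t+1}+\frac{w_{t+1}}{w_t}e_t.$$

This is Radzik's inequality. It implies

$$0<\frac{e_{t+1}}{e_t}\le1-\frac{w_{t+1}}{w_t}\le\log\frac{w_t}{w_{t+1}}.$$

The $n$ quotients $e_{t+1}/e_t$ therefore have sum at most $(\log\kappa)/k$, and hence product at most $(\log\kappa/(kn))^n$. Finally, $G\le e_{n+1}$ and $e_1\le\kappa r^*$. □

Take $n=\lceil C\log M/\log(k\log M)\rceil$ with $C\ge\log\kappa$. Since $x/\log x\ge\sqrt x$ for $x>1$, we have $kn/\log\kappa\ge\sqrt{k\log M}$. Thus $G\le\kappa M^{-C/2}$. For a large constant $C$ this is below $\gamma$, so $G=0$. This proves the first upper bound in eqn (3).

### D. Clearing Bins on a Shared Budget

Now form $W\ge2\kappa\log\kappa$ bins and put $\delta=(\log\kappa)/W$, so that $\kappa\delta<1$. By Lemma 2, a step on a bin multiplies its gap by at most $1-\kappa^{-1/W}\le\delta$.

To *clear* a bin $\mathcal B$, repeat the following pair until its second step fails:

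1. Make a step on all candidates.
2. Make a step on $\mathcal B$.

Afterwards $g(\mathcal B)=0$. With the second step alone, our bound would be about $\log(1/\gamma)/\log(1/\delta)$ competitions for each bin. The first step ensures that this amount is paid only once for all bins together.

> **Lemma 3.** Any $K$ successive clearings, with arbitrary steps between them, use in total at most
> $$6K+2\,\frac{\log(1/\gamma)}{\log(1/\delta)} \tag{8}$$
> competitions, not counting the steps between them.

*Proof.* Consider a clearing with $\nu\ge3$ pairs, and let $G^\circ$ be the value of $G$ when it starts. Let $G'$ and $g'$ be the values of $G$ and $g(\mathcal B)$ when pair $\nu-1$ starts. The earlier pairs give $g'\le\delta^{\nu-2}G^\circ$.

The first step of pair $\nu-1$ raises $\lambda$ by at least $G'/\kappa$, and the second step still succeeds. Hence $g'>G'/\kappa$ and $G'>0$. Using eqn (4),

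$$\gamma\le G'<\kappa\delta^{\nu-2}G^\circ\le\delta^{\nu-3}G^\circ. \tag{9}$$

Since $G$ starts below 1 and never increases, these inequalities can be chained over all such clearings. They give $\gamma\le\delta^{X}$, where $X$ is the sum of $\max\{0,\nu-3\}$ over the $K$ clearings. The total number of pairs is at most $3K+X$. □

### E. A Randomized Controller

Take $W=2^d$ bins, with $d=\lceil\sqrt{\log M}+\log_2(2\kappa\log\kappa)\rceil$. Put them in a uniformly random order, and let $\mathcal S_i$ be the union of the first $2^i$ bins.

The controller runs stages $i=0,1,\dots,d$. In stage $i$ it makes a step on $\mathcal S_i$. If the step succeeds, it clears the winner's bin and repeats. If the step fails, the stage ends. After the last stage it names $J$.

> **Theorem 3.** This controller is always correct. It uses only eqn (2), and on every memory and input its expected number of competitions is $O(\sqrt{\log M})$.

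*Proof.* Stage $i$ ends with $g(\mathcal S_i)=0$. Since $\mathcal S_d$ contains every candidate, the answer is correct.

No bin is cleared twice, because its gap stays zero. In particular, stage 0 has at most one clearing.

A bin cleared in stage $i\ge1$ has value strictly greater than $v(\mathcal S_{i-1})$. By symmetry, each of the $2^{i-1}$ newly added positions holds such a bin with probability at most $1/(2^{i-1}+1)$. Thus the total number $K$ of clearings satisfies $\mathbb E K\le d+1$.

Outside the clearings there are the first competition, $K$ successful steps and $d+1$ failed steps. By Lemma 3, the expected total is at most

$$1+8(d+1)+2\,\frac{\log(1/\gamma)}{\log(1/\delta)}.$$

Here $\log(1/\gamma)=O(\log M)$ and $1/\delta\ge2^{\sqrt{\log M}}$. □

### F. Remarks

Stopping at three times this bound gives success probability at least $2/3$, by Markov's inequality. When $\log k>\sqrt{\log M}$, use the deterministic controller instead. This proves the second upper bound in eqn (3).

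Once $\lambda=r^*$, eqn (6) is maximized exactly by the correct nodes. One more competition on all nodes therefore returns the correct node of lowest index. If that node then learns, the network follows the same sequence of templates as ART 1 with the same tie rule.

## 4. ON THE LIMITS OF PIECEWISE LINEAR COMPETITIONS

The lower bounds use nodes of different sizes whose ratios nearly coincide. Within one linear piece, the order of such nodes is almost always independent of the fine differences between their ratios.

### A. A Fixed Memory with Many Possible Inputs

Let $N\ge2$, $D\ge1$ and $H\ge1$ be integers, to be chosen later. Put

$$E=\left\lceil\frac{20}{\rho(1-\rho)}\right\rceil,\quad \Delta=4\lceil L\rceil(2D)^H,\quad s_0=EN^2\Delta,\quad M_0=\frac{3Ns_0}{\rho}, \tag{10}$$

$$h_0=\frac1{EN},\quad Q_0=\left[\frac\rho2,\frac\rho2+h_0\right],\quad c=\left\lfloor\frac{\rho s_0}2\right\rfloor,\quad m=\left\lfloor\frac{c+1}\rho\right\rfloor. \tag{11}$$

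For $1\le j\le N$, template $\mathbf z_j$ has size $s_j=s_0+j\Delta$. It consists of a common core of $c$ pixels and $s_j-c$ private pixels. Another $m$ spare pixels belong to none of these templates. Any number of uncommitted nodes may be present. Note that

$$s_0<\sigma_j\le(1+2h_0)s_0\le2s_0. \tag{12}$$

> **Lemma 4.** Let $M\ge M_0$. A blank ART 1 network with enough nodes learns this memory from the list $\mathbf z_1,\dots,\mathbf z_N$. Suppose that for each $j$ an integer $a_j$ is prescribed, with either $a_j=c$ or $a_j/\sigma_j\in Q_0$. Then some input of size $m$ has these overlaps. Nodes of the first kind are inadmissible, nodes of the second kind are admissible, and uncommitted nodes have ratio at most $\rho/3$.

*Proof.* We have $m\le s_0/2+1/\rho\le s_0$, so at most $3Ns_0\le M$ pixels are used. Two templates share $c<\rho s_0$ pixels. Each training pattern is therefore rejected by all previously committed nodes and commits a new one.

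The definition of $m$ gives $c<\rho m\le c+1$. If $a_j/\sigma_j\in Q_0$, eqn (12) gives

$$c+1\le a_j\le(\rho/2+4h_0)s_0\le s_j.$$

This proves the claims about admissibility, and shows that $a_j-c\le4h_0s_0+1\le5h_0s_0$. Since $c\ge\rho s_0/4$,

$$\sum_j(a_j-c)\le\frac{5s_0}E\le\frac{(1-\rho)s_0}4\le\frac{c(1-\rho)}\rho<m-c.$$

Form the input from the core, $a_j-c$ private pixels of each template, and enough spare pixels to reach size $m$. An uncommitted node has ratio at most $m/M\le\rho/3$. □

### B. A Competition Is Almost a Fixed Ordering

Fix a competition with $k$ pieces. Call a closed interval $Q\subseteq Q_0$ *regular* if the enabled committed nodes can be listed in an order with the following property. Each node $j$ has a set $R_j$ of at most $k-1$ later nodes, and $j$ beats every later node $i\notin R_j$ whenever $r_i,r_j\in Q$.

> **Lemma 5.** Cut a closed subinterval of $Q_0$ into closed intervals of equal length $h$. At most $\beta=3EkN^4$ of them are not regular.

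*Proof.* As a function of its ratio, the score of node $j$ is

$$\phi_j(r)=F(r\sigma_j,s_j)+\theta_j.$$

The pieces cut the line $s=s_j$ into at most $k$ intervals. After discarding at most $2kN$ intervals $Q$, each segment $\{(r\sigma_j,s_j):r\in Q\}$ therefore lies in a single piece.

Consider two nodes $i,j$ and a piece on which $a$ has coefficient $A$. If $A=0$, their order within that piece does not depend on their ratios. If $A\ne0$, then within that piece

$$\phi_i(r)-\phi_j(r')=A\big[(\sigma_i-\sigma_j)(r-\xi)+\sigma_j(r-r')\big], \tag{13}$$

where $\xi$ depends only on the pair and the piece. This expression can vanish for $r,r'\in Q$ only if

$$|r-\xi|\le\frac{2s_0}{\Delta}h=2EN^2h.$$

At most $4EN^2+2$ intervals contain such a point $r$. Discard them for every pair and every piece. In all, we have discarded at most

$$2kN+k\binom N2(4EN^2+2)\le\beta$$

intervals. On any remaining $Q$, of two nodes in the same piece, one beats the other whatever their ratios in $Q$.

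To account for ties, compare the keys $(\phi_j(r),-j)$ lexicographically. Let $K_j^-$ and $K_j^+$ be the least and greatest keys of $j$ on $Q$. The ranges $[K_j^-,K_j^+]$ of nodes in the same piece are disjoint.

List the nodes by decreasing $K_j^-$. A later node $i$ can beat $j$ only if its range contains $K_j^-$. Each piece supplies at most one such node, and the piece of $j$ supplies none. These nodes form $R_j$. □

### C. Levels

For $1\le t\le H$, cut the upper half of $Q_{t-1}$ into $D$ equal closed intervals, and let $Q_t$ be one of them. Its length is $h_t=h_0(2D)^{-t}$.

Each committed node receives a *level* $\ell_j\in\{0,\dots,H\}$, which fixes its overlap:

$$a_j=c\ \text{ if }\ell_j=0,\qquad a_j=\lceil\sigma_j\min Q_t\rceil\ \text{ if }\ell_j=t\ge1. \tag{14}$$

By eqn (10), $1/\sigma_j<1/s_0\le h_H/4$. The ratio of a node of level $t\ge1$ thus lies in the lowest quarter of $Q_t$. Lemma 4 realizes every choice of intervals and levels by an input of the same size $m$. We use two consequences.

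(i) For $t\ge1$, every node of level at least $t$ is admissible and has its ratio in $Q_t$.

(ii) If some node has level $H$, every correct node has level $H$. Any admissible node of lower level, and any uncommitted node, falls short of $r^*$ by at least $h_H/4>1/M_0$.

### D. Deterministic Controllers

> **Theorem 4.** There is a constant $C$ with the following property. If $n,k\ge1$ and $M\ge(2kn)^{Cn}$, there is a learned memory with $kn+2$ committed nodes on which every deterministic controller using $n$ competitions with $k$ pieces errs for some input.

*Proof.* Take $N=kn+2$, $D=\beta+1$ and $H=n+1$. Then $M_0\le(2kn)^{Cn}$ for a suitable $C$.

We answer the competitions while keeping a set $U$ of nodes whose levels are undecided. Initially $U$ contains all committed nodes.

At competition $t$, choose $Q_t$ to be regular, as Lemma 5 permits. If $U$ contains an enabled node, let $j$ be the first such node in the corresponding order. Give $j$ level $t$, give the nodes of $R_j\cap U$ level 0, and remove these nodes from $U$. At most $k$ nodes are removed.

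Every node left in $U$ will eventually receive level 0 or a level above $t$. In this competition it is therefore disabled, inadmissible, or beaten by $j$. The reply is consequently determined by overlaps that have already been fixed, and we return that reply.

After $n$ competitions, $U$ still contains at least two nodes. Choose any $Q_{n+1}$. Give level $n+1$ to a node of $U$ that the controller did not name, and level 0 to the rest of $U$. All replies are consistent with the resulting input, and the answer is wrong by (ii). □

### E. Randomized Controllers

For randomized controllers the input must be fixed in advance. Most nodes will have level 0, which prevents the controller from aiming its $k$ pieces at the nodes that matter.

> **Theorem 5.** There is a constant $C$ with the following property. If $n,k\ge1$ and $\log M\ge Cn(n+\log k)$, there is a learned memory with $3k\,2^{48n}$ committed nodes on which every randomized controller using $n$ competitions with $k$ pieces is correct with probability below $1/3$ for some input.

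*Proof.* Take $H=48n$, $N=3k\,2^H$ and $D=8n\beta$. Then $\log M_0\le Cn(n+\log k)$ for a suitable $C$.

Choose each $Q_t$ uniformly among its $D$ possibilities. Independently of these choices and of one another, give the nodes levels with

$$\Pr(\ell_j\ge t)=2^{-t}/k,\qquad 1\le t\le H. \tag{15}$$

By averaging over the controller's coins (Yao, 1977), it suffices to bound the success probability of a deterministic controller on this random input. The proof has four parts.

(a) *What has been exposed.* We expose the input gradually, keeping a depth $t$ and a set $U$ of committed nodes. Initially $t=0$ and $U$ contains all of them. Between competitions, the exposed information consists of:

- the intervals $Q_0,\dots,Q_t$;
- the levels of the committed nodes outside $U$, all of which are at most $t$;
- for each $j\in U$, the fact that $\ell_j\notin\{1,\dots,t\}$.

This information will determine all earlier replies.

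Every question asked in the process concerns one node or one interval choice. Conditional on the answers, the levels in $U$ and the later interval choices therefore remain independent.

Call $j\in U$ *live* if $\ell_j>t$. Since $\Pr(\ell_j=0)\ge1/2$, eqn (15) gives, conditionally on the exposed information,

$$\Pr(j\text{ is live})\le1/k,\qquad \mathbb E[\ell_j-t\mid j\text{ is live}]\le2. \tag{16}$$

We stop the process if the depth reaches $H$.

(b) *One competition.* The next competition is determined by the exposed information. Expose $Q_{t+1}$. If it is not regular, stop and call the process *interrupted*. By Lemma 5, this has conditional probability at most $1/(8n)$.

Otherwise, expose the levels of the enabled nodes of $U$ in the corresponding order, until a live node $j$ is found or none remain. If $j$ is found, also expose the levels in $R_j\cap U$. By (i) and regularity, no unexposed node of $U$ can win.

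Let $t'$ be the larger of $t+1$ and the greatest level just exposed. Expose the intervals up to $Q_{t'}$, which determines the reply. Then ask each remaining node of $U$ whether its level lies in $\{t+1,\dots,t'\}$, and expose the level if it does. Remove all nodes with exposed levels from $U$. This restores (a) at depth $t'$.

(c) *Growth of the depth.* If no live node is found, then $t'-t=1$. Otherwise,

$$t'-t\le(\ell_j-t)+\sum_{i\in R_j\cap U}\max\{0,\ell_i-t\}.$$

The nodes in the sum come after $j$, so the scan has not examined them. By eqn (16), the conditional expectation of $t'-t$ is at most $2+2(k-1)/k\le4$.

When the controller names a node of $U$, expose its level too, and raise the depth to that level if it is greater. This adds at most 2 in expectation. The final depth of the stopped process thus has expectation at most $4n+2\le6n$. By Markov's inequality, it equals $H$ with probability at most $1/8$.

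(d) *Conclusion.* Interruption has probability at most $1/8$. The probability that no node has level $H$ is

$$(1-2^{-H}/k)^N\le e^{-3}.$$

Suppose that there is no interruption, the final depth is below $H$, and some node has level $H$. Then the named node does not have level $H$, and it is wrong by (ii). The success probability is therefore at most $1/8+1/8+e^{-3}<1/3$. □

### F. Completion of the Proof of Theorem 1

At least one competition is necessary. Indeed, Lemma 4 with $N=2$ and $D=H=1$ gives two inputs of equal size with different unique correct nodes.

For a sufficiently small constant $c_0>0$, the integers

$$n=\left\lfloor\frac{c_0\log M}{\log\log M+\log k}\right\rfloor,\qquad n=\left\lfloor\frac{c_0\log M}{\sqrt{\log M}+\log k}\right\rfloor$$

satisfy the hypotheses of Theorems 4 and 5, respectively, whenever they are positive. For the first, use $2kn\le(k\log M)^2$. For the second, use $n\le\sqrt{\log M}$. In each case at least $n+1$ competitions are needed, which gives the lower bounds in eqn (3). □

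## 5. EXTENDING THE BOUNDS TO FEW NODES AND APPROXIMATE CHOICES

### (a) A Bounded Category Layer

Under the assumptions of Theorem 1, suppose that at most $N$ nodes are committed, where $N\ge2$. The deterministic and randomized costs become

$$\Theta\big(\min\{1+N/k,\ n_{\rm det}(M,k)\}\big),\qquad \Theta\big(\min\{\log(2+N/k),\ n_{\rm rnd}(M,k)\}\big). \tag{17}$$

The lower bounds follow from the node counts in Theorems 4 and 5.

For the upper bounds, keep at most one uncommitted node and divide the nodes into groups of at most $k$. One competition finds the best admissible node of a group: give each size $s_j$ in the group its own strip, and put $F=a/\sigma_j$ there. A deterministic controller visits every group. A randomized controller uses the groups as the bins of Section 3E, adding empty ones to reach a power of two, and replaces each clearing by this single competition. The counting in Theorem 3 then gives $O(\log(2+N/k))$ expected competitions.

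### (b) An Approximate Choice

Suppose that any admissible node with $r_j\ge(1-\varepsilon)r^*$ is accepted, where $\varepsilon$ is sufficiently small and $k\le1/\varepsilon\le M$. Then eqn (3) holds with $1/\varepsilon$ in place of $M$.

For the lower bounds, choose $n$ so that $M_0\le1/\varepsilon$. By (ii) of Section 4C, the wrong answers exhibited above are also unacceptable approximations.

The deterministic upper bound follows from eqn (7). For the randomized one, count in Lemma 3 only the pairs begun while $G>\varepsilon r^*$. Since $G\le r^*$ initially, the same proof applies with $\varepsilon$ in place of $\gamma$. Define $d$ with $1/\varepsilon$ in place of $M$, and conclude as in Section 3F.

## 6. CONCLUSIONS

For fixed rational $L>1$ and fixed $0<\rho<1$, the difference between ART 1 and ART 1ₘ can be removed by retuning two gains and disabling nodes. In the controller model studied here, the worst-case price per pattern is of order $\log M/\log\log M$ competitions without randomness and $\sqrt{\log M}$ with it. Equation (3) gives the exact order of the further saving available from piecewise linear choice functions.

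The bounds are asymptotic, and the constants have not been optimized. The controllers assume exact comparisons. The lower bounds do not cover circuits with an independent multiplier at every node, or controllers that alter the input pattern between competitions. The leading constants in eqn (3) remain open.
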